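\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp Covariance Estimation under Source Conditions]{Sharp Minimax Estimation of Covariance Functions under Source Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study covariance estimation from discrete and noisy functional data under a source condition of order $\alpha$ for a kernel whose eigenvalues decay like $j^{-b}$. Write $s=\alpha b$. The known error bound for spectral regularization contains a logarithmic factor when the curves are very sparsely sampled. We show that this factor is governed by the Schatten norm of order $2/(1+4s)$ of the covariance operator. An estimator that regularizes each pilot principal direction separately adapts to this norm. It works for every $s>0$, with no embedding condition and no smoothness of the mean, and we prove matching lower bounds. In particular, the logarithm is needed on the full source class if and only if $s>1/4$, whereas linear estimators incur it even at rank one. For $s>1/4$ and very sparse designs we also find the exact asymptotic minimax risk, including its dependence on the Schatten radius. On the full source class it is Pinsker's value with the squared radius halved, the gain coming from positive semidefiniteness.
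\end{abstract}

\maketitle

\section{Introduction}
Much of functional data analysis, and principal component analysis in particular, starts from an estimate of the covariance function. In longitudinal studies this estimate has to be formed from a few noisy measurements of each curve. Its accuracy then depends on the smoothness of the covariance function, and also on the fact that a covariance is positive semidefinite. This paper quantifies the second effect.

Let $T$ be a compact subset of a Euclidean space that has Lebesgue measure one and is the closure of its interior. Let $X_1,\ldots,X_n$ be independent copies of a measurable process $X$ on $T$ with mean $\mu_0$ and covariance $C_0$. We observe the pairs $(t_{il},Y_{il})$, where
\begin{equation}\label{model}
Y_{il}=X_i(t_{il})+\epsilon_{il},\qquad 1\le l\le m_i,\quad 1\le i\le n,
\end{equation}
and $m_i\ge2$. The pairs $(t_{il},\epsilon_{il})$ are i.i.d.\ and independent of the curves. The point $t_{il}$ is uniform on $T$, $\E[\epsilon_{il}\mid t_{il}]=0$ and $\E[\epsilon_{il}^2\mid t_{il}]=\sigma^2(t_{il})$. Errors that are independent of the design are a special case.\\

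\textbf{Existing works.}
To describe the literature, suppose that $m_i=m$, let $s$ be the smoothness of $C_0$ in each argument, and put $\theta=2s/(2s+1)$. For sample paths in a reproducing kernel Hilbert space (RKHS), Cai and Yuan \cite{CY} obtained the squared error $n^{-1}+(\log n/(nm))^{\theta}$. Wong and Zhang \cite{WZ} studied operator-regularized estimators that are positive semidefinite by construction. Classes without tensor product structure lead to bivariate rates \cite{YY} and are not considered here.

Our starting point is the covariance theorem of Gupta and Sriperumbudur \cite[Section~3]{GS}. They replace the path condition by a source condition of order $\alpha$ on $C_0$. If the kernel has eigenvalues of order $j^{-b}$, then $s=\alpha b$, and their spectral estimator has squared error of order at most
\begin{equation}\label{GSrate}
\|\hat\mu-\mu_0\|^4+\frac1n+(nm)^{-\theta}+\Big(\frac{\log(nm^2)}{nm^2}\Big)^{\theta}
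\end{equation}
in probability, where $\hat\mu$ estimates the mean. For $\alpha<1/2$ they use an $L^\infty$ embedding condition, so that their result covers only $s>1/2$. Their lower bounds do not contain the last term of \eqref{GSrate}, which is the leading sampling term in the very sparse regime $m\ll\log n$.

The closest later work is that of Chang and Hu \cite{CH}. In the Fourier model they show that the logarithm is necessary when $s>1/4$ and $m$ is bounded. They also remove it in two cases, for a known or sufficiently smooth mean: when the paths have bounded expected Sobolev energy, and when the rank is fixed. To our knowledge, three questions remain open. What is the minimax rate for $s\le1/4$? Which property of $C_0$ decides whether the logarithm appears? What is the exact asymptotic risk when it does appear?

\subsection{Contributions}
Let $p=2/(1+4s)$ and let $\|C_0\|_{S_p}$ be the Schatten norm of order $p$.

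\emph{(i)} We construct an estimator for which the logarithm in \eqref{GSrate} is replaced by
\[
\min\big\{\|C_0\|_{S_p}^{1/(2s)},\ \log(nm^2)\big\}
\]
and the mean term is absent (Theorem~\ref{thm:upper}). The result holds in expectation, for every $s>0$, for unequal $m_i$ and general weights, and with no condition on the eigenfunctions of the kernel. The estimator does not need to know $\|C_0\|_{S_p}$.

\emph{(ii)} We prove a matching lower bound for every Schatten radius $B\ge1$ and every $m$ (Theorem~\ref{thm:lower}). On the full source class the logarithm is necessary exactly when $s>1/4$. In that range, no Schatten condition of order larger than $p$ removes it.

\emph{(iii)} We show that estimators linear in the raw products $Y_{il}Y_{il'}$ incur the logarithm even for rank-one covariances (Proposition~\ref{prop:linear}). The gain in \emph{(i)} therefore requires a nonlinear method.

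\emph{(iv)} For $s>1/4$ we determine the minimax risk up to a factor $1+o(1)$ whenever the last term of the rate dominates in the sense of \eqref{verysparse} (Theorem~\ref{thm:exact}). This covers the full source class with any fixed $m\ge2$, and more generally with $m=o(\log n)$.

Several ingredients are borrowed. The coefficient estimates built from pairs of measurements are standard. Estimating the action of $C_0$ on pilot principal directions appears in the fixed-rank procedure of \cite{CH}. The filter and prior variances used for the exact constant are those of Pinsker \cite{Pin}, and the use of the van Trees inequality in such problems follows \cite{BL}. The new elements are the operator inequality of Lemma~\ref{lem:pos} as a bias bound, the choice of one regularization parameter per direction that it leads to, and a prior on covariance operators that asymptotically attains this bound.

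\subsection{Organization}
Section~\ref{sec:cov} contains the estimator and the upper and lower rates. Section~\ref{sec:exact} gives the exact asymptotic risk. The proofs are in Section~\ref{sec:proofs}. They rely on the lemmas of Appendix~\ref{app:upper} for the upper bounds and of Appendix~\ref{app:tech} for the lower bounds.

\subsection{Definitions and Notation}
Let $\mathsf k$ be a continuous reproducing kernel on $T$ and $\Lambda$ its integral operator on $L^2(T)$. Its positive eigenvalues are $\tau_1\ge\tau_2\ge\cdots$, with continuous orthonormal eigenfunctions $\psi_j$. We write $\Pi_K$ for the projection onto the span of $\psi_1,\ldots,\psi_K$.

Functions on $T\times T$ are identified with integral operators. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function and the Hilbert--Schmidt norm of an operator or matrix, and $|\cdot|$ is the Euclidean norm. The Schatten (quasi-)norm $\|F\|_{S_p}$ is the $\ell^p$ norm of the singular values of $F$. The arithmetic and harmonic means of the $m_i$ are $m_A$ and $m_H$, and
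\[
N=\sum_{i=1}^n m_i(m_i-1).
\]
Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the kernel, the filter and the constants in the assumptions. They never depend on $n$, the $m_i$, the weights, the Schatten radius $B$ or the particular distribution.

\section{Covariance Estimation}\label{sec:cov}
Fix integers $J\le D$, and put $\Psi_t=\sum_{j\le D}\psi_j(t)\psi_j$ and $Q=\Pi_D-\Pi_J$. For each subject define
\[
\hat\mu_i=\frac1{m_i}\sum_{l}Y_{il}\Psi_{t_{il}},\qquad
\hat S_i=\frac1{m_i(m_i-1)}\sum_{l\ne l'}Y_{il}Y_{il'}\,\Psi_{t_{il}}\otimes\Psi_{t_{il'}} .
\]
Let $w_1,\ldots,w_n\in[0,1/3]$ be weights with sum one. Subject weighting (SUBJ) is $w_i=1/n$, and observation weighting (OBS) is $w_i=m_i(m_i-1)/N$. The weights enter our bounds through
\[
a_0=\sum_i w_i^2,\qquad a_1=\sum_i\frac{w_i^2}{m_i},\qquad a_2=\sum_i\frac{w_i^2}{m_i(m_i-1)},
\]
which satisfy $a_2\le a_1\le a_0/2$.

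Divide the subjects into two groups $I_1,I_2$ with total weights $W_1,W_2$. In this section both totals are at least $1/3$, which can be arranged because $w_i\le1/3$. Let $V$ be the moment bound of Assumption~\ref{as:moment} below. For $\nu=1,2$, let $\tilde\mu_\nu$ be the projection of $W_\nu^{-1}\sum_{i\in I_\nu}w_i\hat\mu_i$ onto the ball $\{\|f\|\le\sqrt V\}$, and set
\[
\tilde C_\nu=W_\nu^{-1}\sum_{i\in I_\nu}w_i\hat S_i-\tilde\mu_\nu\otimes\tilde\mu_\nu .
\]

The first group supplies a pilot estimate of $A=\Pi_JC_0\Pi_J$, namely the positive part $\hat A$ of $\Pi_J\tilde C_1\Pi_J$. Write
\[
\hat A=\sum_{r=1}^J\hat\gamma_r\,u_r\otimes u_r,\qquad \hat\gamma_1\ge\cdots\ge\hat\gamma_J\ge0,
\]
where $(u_r)$ is an orthonormal basis of the range of $\Pi_J$. The second group is used to estimate each function $QC_0u_r$, with its own regularization parameter $\lambda_r$:
\begin{equation}\label{estimator}
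\hat C=\Pi_J\tilde C_2\Pi_J+\sum_{r=1}^J(u_r\otimes z_r+z_r\otimes u_r),\qquad
z_r=\phi_{\lambda_r}(\Lambda)\,Q\tilde C_2u_r .
\end{equation}
Here $\phi_\lambda$ is any filter such that, for some constants $c$ and $\omega$,
\begin{equation}\label{filter}
|\phi_\lambda(z)|\le c\min\{1,z/\lambda\},\qquad |1-\phi_\lambda(z)|\,z^\alpha\le\omega\lambda^\alpha,\qquad 0<z,\lambda\le\tau_1 .
\end{equation}
These conditions hold for $\phi_\lambda(z)=zg_\lambda(z)$ whenever $g_\lambda$ is a regularization family in the sense of \cite{GS} with qualification at least $\alpha$. One may replace $\hat C$ by its positive part. This is a projection onto a closed convex set containing $C_0$, so it cannot increase the error.

\begin{assumption}\label{as:decay}
$\tau_j\asymp j^{-b}$ for some $b>1$.
\end{assumption}
\begin{assumption}\label{as:source}
$C_0=\Lambda^\alpha H\Lambda^\alpha$ with $\|H\|\le R$, where $\alpha>0$ and $R>0$.
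\end{assumption}
\begin{assumption}\label{as:moment}
$\sup_{t\in T}\E\big[(X(t)^2+\sigma^2(t))^2\big]\le V^2$, where $V>0$.
\end{assumption}

\begin{remark}
(i) Assumption~\ref{as:source} is the source condition of \cite{GS}, because the integral operator of the product kernel is $F\mapsto\Lambda F\Lambda$. We may compress $H$ to the closed span of the $\psi_j$. Then $H$ is symmetric and positive semidefinite, as $C_0$ is.

(ii) Assumption~\ref{as:moment} follows from the moment conditions of \cite{GS}. We do not need their kurtosis condition on linear functionals of $X$, and nothing is assumed about the smoothness of $\mu_0$.
\end{remark}

From now on,
\begin{equation}\label{tuning}
s=\alpha b,\quad \theta=\frac{2s}{2s+1},\quad p=\frac{2}{1+4s},\qquad D=\big\lceil a_1^{-1/(2s+1)}\big\rceil,\quad J=\big\lceil\sqrt D\,\big\rceil .
\end{equation}
We choose $(\lambda_1,\ldots,\lambda_J)\in(0,\tau_J]^J$ to minimize
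\begin{equation}\label{criterion}
\Phi(\lambda_1,\ldots,\lambda_J)=\Big(\sum_{r}\lambda_r^{4\alpha}\hat\gamma_r^2\Big)^{1/2}+a_2\sum_r\lambda_r^{-1/b}.
\end{equation}
This function is strictly convex in the variables $\lambda_r^{2\alpha}$ and blows up as any $\lambda_r\to0$, so it has a unique minimizer. Directions of small variance are smoothed heavily. Our first result, proved in Section~\ref{pf:upper}, bounds the risk of this estimator.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:decay}--\ref{as:moment} hold. Then, for every $\alpha>0$,
\[
\E\|\hat C-C_0\|^2\lesssim a_0+a_1^{\theta}+(a_2L)^{\theta},\qquad
L=\min\Big\{\|C_0\|_{S_p}^{1/(2s)},\ \log\frac1{a_2}\Big\}.
\]
If $s\le1/4$, then $\|C_0\|_{S_p}\le V$ and the last term can be omitted.
\end{theorem}

\begin{remark}
(i) The weights $v_i$ of \cite{GS} correspond to $w_i=v_im_i(m_i-1)/n$. After squaring and optimizing the regularization parameter, their bound has order
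\[
\|\hat\mu-\mu_0\|^4+a_0+a_1^\theta+\big(a_2\log(1/a_2)\big)^\theta .
\]
Theorem~\ref{thm:upper} removes the first term and sharpens the last. It also extends the range from $s>1/2$ to $s>0$. In exchange, \eqref{estimator} uses the eigenpairs of $\Lambda$, and hence the known design distribution.

(ii) The Schatten condition is mild. Assumption~\ref{as:source} already implies that the $r$th eigenvalue of $C_0$ is $O(r^{-2s-1/2})=O(r^{-1/p})$. Thus $\|C_0\|_{S_p}$ is finite as soon as the decay is faster by a suitable power of $\log r$. The path condition $\E\|\Lambda^{-\alpha}X\|^2<\infty$ makes $H$ trace class and gives the much faster decay $O(r^{-2s-1})$. In model \eqref{model}, the theorem therefore contains both of the logarithm-free cases of \cite{CH}.
\end{remark}

For the two usual weighting schemes the bound reads as follows.

\begin{corollary}[SUBJ]
Let Assumptions~\ref{as:decay}--\ref{as:moment} hold, $n\ge3$ and $w_i=1/n$. If $s\le1/4$, or if $\|C_0\|_{S_p}\lesssim1$, then
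\[
\E\|\hat C-C_0\|^2\lesssim \frac1n+(nm_H)^{-\theta}.
\]
\end{corollary}

Here $a_0=1/n$ and $a_2\le a_1=1/(nm_H)$.

\begin{corollary}[OBS]\label{cor:OBS}
Let Assumptions~\ref{as:decay}--\ref{as:moment} hold and $w_i=m_i(m_i-1)/N$. Suppose that
\begin{equation}\label{balance}
\frac1n\sum_i m_i^4\lesssim m_A^4 .
\end{equation}
Then, for all large $n$,
\[
\E\|\hat C-C_0\|^2\lesssim\frac1n+(nm_A)^{-\theta}+\bigg(\frac{\min\{\|C_0\|_{S_p}^{1/(2s)},\log N\}}{N}\bigg)^{\theta}.
\]
\end{corollary}

Indeed, $N\ge nm_A^2/2$, so \eqref{balance} gives $a_0\lesssim1/n$ and $a_1\lesssim1/(nm_A)$. Also $a_2=1/N$ and $\max_iw_i\le\sqrt{a_0}\to0$.

We turn to lower bounds. For $B\in[1,\infty]$, let $\mathcal P(B)$ be the set of distributions in \eqref{model} that satisfy Assumptions~\ref{as:source} and~\ref{as:moment} and $\|C_0\|_{S_p}\le B$. Thus $\mathcal P(\infty)$ is the full source class. Define
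\[
\mathcal R(B)=\inf_{\check C}\sup_{\mathcal P(B)}\E\|\check C-C_0\|^2,\qquad L_B=\min\{B^{1/(2s)},\log N\},
\]
where the infimum is over all estimators. The next assumption is needed only for lower bounds, to ensure that the least favorable processes satisfy Assumption~\ref{as:moment}.

\begin{assumption}\label{as:eigf}
At least one of the following holds.
\begin{itemize}
\item[(a)] $\sup_t\sum_j\tau_j^{2\alpha}\psi_j(t)^2<\infty$.
\item[(b)] The kernel is H\"older continuous and $\sup_t\sum_{j\le K}\psi_j(t)^2\lesssim K$ for all $K\ge1$.
\end{itemize}
\end{assumption}

Condition (a) is automatic for $\alpha\ge1/2$, and for $\alpha<1/2$ it is the embedding condition of \cite{GS}. Condition (b) holds for H\"older kernels with uniformly bounded eigenfunctions, such as periodic Sobolev kernels, and allows every $s>0$. The next theorem is proved in Section~\ref{pf:lower}.

\begin{theorem}\label{thm:lower}
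Suppose that Assumptions~\ref{as:decay} and~\ref{as:eigf} hold. For all large $n$, all $m_1,\ldots,m_n\ge2$ and all $B\in[1,\infty]$,
\[
\mathcal R(B)\gtrsim
\begin{cases}
n^{-1}+(nm_A)^{-\theta}, & 0<s\le 1/4,\\[1mm]
n^{-1}+(nm_A)^{-\theta}+(L_B/N)^{\theta}, & s>1/4 .
\end{cases}
\]
Under \eqref{balance}, and in particular when $m_i=m$, this is the exact order of $\mathcal R(B)$. For any fixed $p'>p$, the lower bound remains valid under the additional restriction $\|C_0\|_{S_{p'}}\le1$.
\end{theorem}

Thus a very sparse regime with its own rate exists on the full source class if and only if $s>1/4$. The following proposition, proved in Section~\ref{pf:linear}, shows that linear methods cannot benefit from a Schatten bound.

\begin{prop}\label{prop:linear}
Suppose that Assumption~\ref{as:decay} holds and $\sup_j\tau_j^\alpha\|\psi_j\|_\infty<\infty$. Let
\[
\check C=\sum_i\sum_{l<l'}Y_{il}Y_{il'}F_{ill'},
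\]
where the $F_{ill'}\in L^2(T\times T)$ depend only on the design points. For large $n$, the maximal risk of $\check C$ over the members of $\mathcal P(1)$ with mean zero and a rank-one covariance is $\gtrsim(\log N/N)^\theta$.
\end{prop}

The spectral estimator of \cite{GS} has this form before its final positivity correction, for every filter and every deterministic regularization parameter, when it is given the true mean $\mu_0=0$.

\section{Exact Minimax Risk}\label{sec:exact}
We now assume that $j^b\tau_j\to1$. Any other positive limit reduces to this one, since multiplying the kernel by $c$ multiplies $R$ by $c^{-2\alpha}$. The radius $B\in[1,\infty]$ and the $m_i$ may depend on $n$. Put
\begin{equation}\label{xdef}
\ell=\frac{\log N}{4s+2},\qquad x=\min\Big\{\frac{B}{\ell^{2s}},\frac R2\Big\},
\end{equation}
and
\begin{equation}\label{Edef}
\mathcal E=2\,\big[(2s+1)\,x(R-x)\big]^{\frac1{2s+1}}\Big(\frac{s}{s+1}\cdot\frac{V^2\ell}{N}\Big)^{\frac{2s}{2s+1}} .
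\end{equation}
Note that $\mathcal E\asymp(L_B/N)^\theta$. The following theorem is proved in Section~\ref{pf:exact}.

\begin{theorem}\label{thm:exact}
Suppose that $j^b\tau_j\to1$, that $s>1/4$ and that Assumption~\ref{as:eigf} holds. As $n\to\infty$, we have $\mathcal R(B)\ge(1-o(1))\,\mathcal E$ for arbitrary $m_i\ge2$. If moreover
\begin{equation}\label{verysparse}
\max_i m_i=o(L_B),
\end{equation}
then $\mathcal R(B)=(1+o(1))\,\mathcal E$. In particular, if $\max_im_i=o(\log N)$, then
\begin{equation}\label{fullclass}
\mathcal R(\infty)=(1+o(1))\Big(\frac{(2s+1)R^2}{2}\Big)^{\frac1{2s+1}}
\Big(\frac{s\,V^2\log N}{(s+1)(2s+1)N}\Big)^{\frac{2s}{2s+1}} .
\end{equation}
These statements are unchanged if we also require $\|C_0\|_{S_{p'}}\le1$ for a fixed $p'>p$.
\end{theorem}

\begin{remark}
(i) Pinsker's formula for the ellipsoid of all symmetric kernels satisfying Assumption~\ref{as:source}, with noise variance $V^2/N$ per coefficient, is \eqref{fullclass} with $R^2$ in place of $R^2/2$. Positive semidefiniteness is thus worth exactly the factor $2^{-1/(2s+1)}$.

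(ii) The product $x(R-x)$ has a simple meaning. The difficult coefficients link low and high frequencies. Positivity forces them to be supported by mass in both diagonal blocks of $H$, which in the least favorable case have norms $x$ and $R-x$. The Schatten radius restricts only the low-frequency block. The restriction stops being active at $B=R\ell^{2s}/2$.

(iii) The upper bound is attained by estimators of the form \eqref{estimator} tuned with $\alpha$, $R$, $V$ and $B$. We do not address adaptation to $\alpha$. Nor do we identify the constant when $s\le1/4$ or when \eqref{verysparse} fails.
\end{remark}

The least favorable model uses an error variance that varies slightly with $t$, so that the squares $Y_{il}^2$ carry no information. For standard kernels this device is unnecessary, as we show in Section~\ref{pf:iid}.

\begin{prop}\label{prop:iid}
Restrict $\mathcal P(B)$ to i.i.d.\ Gaussian errors independent of the design, and suppose that Assumptions~\ref{as:decay} and~\ref{as:eigf}(b) hold. Then Theorem~\ref{thm:lower} remains true. If also $\dim\operatorname{span}\{\psi_j\psi_k:j,k\le K\}\lesssim K$, as is the case for the trigonometric basis, then Theorem~\ref{thm:exact} remains true.
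\end{prop}

\section{Proofs}\label{sec:proofs}
Put $\rho_n=a_0+a_1^\theta$ and $\mathcal N(\lambda)=\sum_k\phi_\lambda(\tau_k)^2$. By \eqref{filter}, \eqref{tuning} and Assumption~\ref{as:decay},
\begin{equation}\label{rho}
a_0+a_1D+a_2J^2+\tau_D^{2\alpha}+\tau_J^{4\alpha}\lesssim\rho_n,\qquad \mathcal N(\lambda)\lesssim\lambda^{-1/b}\quad(0<\lambda\le\tau_1).
\end{equation}
Lemma~\ref{lem:var}, applied to the map $F\mapsto\Pi_JF\Pi_J$, gives
\begin{equation}\label{pilot}
\E\|\Pi_J\tilde C_1\Pi_J-A\|^2\lesssim W_1^{-2}\rho_n .
\end{equation}
We write $e=\|\hat A-A\|$, and $\E_2$ for expectation given the first group.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
Since $A\succeq0$, \eqref{pilot} implies $\E e^2\lesssim\rho_n$. Apply Lemma~\ref{lem:basic} with $\eta=1$ and drop the term $-\langle q,d\rangle\le0$. This gives
\begin{equation}\label{crit-bound}
\E_2\|\hat C-C_0\|^2\lesssim\min\Phi+e^2+\rho_n .
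\end{equation}

Let $\gamma_1\ge\cdots\ge\gamma_J$ be the eigenvalues of $A$ and $S=\sum_r\gamma_r^p$. If $S>0$, put $\kappa=(a_2\sqrt S)^{-1/(2s+1)}$. We evaluate $\Phi$ at
\[
\lambda_r^*=\min\{\tau_J,(\kappa\gamma_r^p)^{-b}\},
\]
with $\lambda^*_r=\tau_J$ when $\gamma_r=0$. Lemma~\ref{lem:matrix}(i) gives $|\hat\gamma-\gamma|\le e$. Since $2-4sp=p$,
\[
\Big(\sum_r(\lambda_r^*)^{4\alpha}\hat\gamma_r^2\Big)^{1/2}\le\kappa^{-2s}\sqrt S+\tau_J^{2\alpha}e,
\qquad
\sum_r(\lambda_r^*)^{-1/b}\le\kappa S+J\tau_J^{-1/b},
\]
where the terms containing $S$ are absent if $S=0$. Moreover,
\[
\kappa^{-2s}\sqrt S=a_2\kappa S=\big(a_2\|A\|_{S_p}^{1/(2s)}\big)^{\theta}.
\]
Together with \eqref{rho} and \eqref{crit-bound}, this yields
\[
\E\|\hat C-C_0\|^2\lesssim\rho_n+\big(a_2\|A\|_{S_p}^{1/(2s)}\big)^{\theta}.
\]

It remains to bound $\|A\|_{S_p}$. Compression does not increase singular values, so $\|A\|_{S_p}\le\|C_0\|_{S_p}$. Since $1/p=s+\frac12+s$, Lemma~\ref{lem:matrix}(ii) also gives
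\[
\|A\|_{S_p}\le\|\Pi_J\Lambda^\alpha\|_{S_{1/s}}^2\|H\|\le R\Big(\sum_{j\le J}\tau_j^{1/b}\Big)^{2s}\lesssim\Big(\log\frac1{a_2}\Big)^{2s}.
\]
This proves the bound. Finally, if $s\le1/4$, then $p\ge1$ and $\|C_0\|_{S_p}\le\tr C_0\le\E\|X\|^2\le V$. Hence $(a_2L)^\theta\lesssim a_1^\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}
Put $\delta^2=V^2/N$ and $B_*=x\ell^{2s}\le B$. Define $\kappa$ by the first identity below. The second then follows from \eqref{Edef}:
\begin{equation}\label{kappa}
\frac{s\,\delta^2\kappa^{2s+1}}{(s+1)(2s+1)}=B_*(R-x),\qquad \mathcal E=\frac{2s}{s+1}\,\delta^2\kappa .
\end{equation}
Fix $\eta\in(0,1/8)$. In this subsection implicit constants may depend on $\eta$, which tends to zero only after $n\to\infty$.

\medskip
\noindent\underline{\textit{Upper bound.}}
We use \eqref{estimator} with OBS weights and with $W_1\in[\eta,2\eta]$. Write $m_*=\max_im_i$. Then $a_2=1/N\le a_1\le m_*/N$ and $a_0\le m_*^2/N$. Hence \eqref{verysparse} makes this split possible for large $n$, and it gives
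\begin{equation}\label{negl}
\rho_n=o(\mathcal E),\qquad \sum_{j\le J}\tau_j^{1/b}=(1+o(1))\log J=(1+o(1))\ell .
\end{equation}

As pilot $\hat A$ we take a measurably chosen nearest point to $\Pi_J\tilde C_1\Pi_J$ in the closed set of operators $F\succeq0$ on the range of $\Pi_J$ with $\|F\|_{S_p}\le B$. This set contains $A$. Hence $e\le2\|\Pi_J\tilde C_1\Pi_J-A\|$ and $\E e^2\lesssim\rho_n$.

As filter we take $\phi_\lambda(z)=(1-(\lambda/z)^\alpha)_+$. It satisfies \eqref{filter} with $\omega=1$, and as $\lambda\to0$,
\[
\lambda^{1/b}\mathcal N(\lambda)\to c_s:=\int_0^1(1-z^s)^2\,dz=\frac{2s^2}{(s+1)(2s+1)} .
\]

To define the regularization parameters, put
\[
\zeta=\frac{x}{R-x}\in(0,1],\qquad P_r=(\hat\gamma_r/B_*)^p,\qquad y_r=\|\Lambda^{-\alpha}u_r\|^{-1/s},
\]
and, with the conventions $0^0=1$ and $0^{-b}=\infty$,
\[
K_r=\kappa\,P_r^{1-\zeta}(y_r/\ell)^{\zeta},\qquad \lambda_r=\min\{\tau_J,K_r^{-b}\}.
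\]
If $\zeta<1$, then $B_*=B$, and so $\sum_rP_r\le1$. If $\zeta=1$, the $P_r$ play no role. We bound the two main terms in Lemma~\ref{lem:basic}.

\smallskip
\noindent\textit{Bounding the variance term.}
Jensen's inequality for $z\mapsto z^{-1/(2s)}$ gives $y_r\le\sum_{j\le J}\langle u_r,\psi_j\rangle^2\tau_j^{1/b}$. By \eqref{negl}, $\sum_ry_r\le(1+o(1))\ell$. H\"older's inequality then gives $\sum_rK_r\le(1+o(1))\kappa$. Since $\lambda_r\le\tau_J\to0$,
\begin{equation}\label{varsharp}
V^2a_2\sum_r\mathcal N(\lambda_r)\le(1+o(1))\,c_s\delta^2\kappa+O(\rho_n).
\end{equation}

\smallskip
\noindent\textit{Bounding the bias term.}
In the notation of Lemma~\ref{lem:basic}, $q_r=\lambda_r^{2\alpha}\hat\gamma_r$ and $d_r=\hat\gamma_ry_r^{-2s}$. For $\hat\gamma_r>0$ we have $P_r^{-2s}\hat\gamma_r=B_*P_r^{1/2}$ and $(y_r/\ell)^{-2s}\hat\gamma_r=B_*d_r/x$. Therefore
\[
q_r\le\kappa^{-2s}B_*\,P_r^{(1-\zeta)/2}(d_r/x)^{\zeta},
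\]
and this is trivially true when $\hat\gamma_r=0$. Choose a nonnegative vector $h$ with $|h|=(1+\eta)R$ and $\langle q,h\rangle=|q||h|$. On $[0,\infty)$, the function $z\mapsto(z/x)^\zeta(h_r-z)_+$ is maximal at $z=h_rx/R$, where it equals $(R-x)(h_r/R)^{1+\zeta}$. Hence
\begin{align}
(1+\eta)R|q|-\langle q,d\rangle&\le\sum_rq_r(h_r-d_r)_+\notag\\
&\le\kappa^{-2s}B_*(R-x)\sum_rP_r^{(1-\zeta)/2}(h_r/R)^{1+\zeta}\notag\\
&\le(1+\eta)^2\kappa^{-2s}B_*(R-x).\label{biassharp}
\end{align}
The last step is H\"older's inequality with exponents $2/(1-\zeta)$ and $2/(1+\zeta)$.

By \eqref{kappa}, $2\{\kappa^{-2s}B_*(R-x)+c_s\delta^2\kappa\}=\mathcal E$. Lemma~\ref{lem:basic} and \eqref{negl}--\eqref{biassharp} now give
\[
\limsup_{n\to\infty}\frac{\mathcal R(B)}{\mathcal E}\le\frac{(1+\eta)^3}{(1-2\eta)^2},
\]
and we let $\eta\to0$.

\medskip
\noindent\underline{\textit{Lower bound.}}
Here we use only $s>1/4$, Assumptions~\ref{as:decay} and~\ref{as:eigf}, and $\liminf_jj^b\tau_j\ge1$. All $o(1)$ terms refer to $N\to\infty$ and are uniform in $B\ge1$ and in the $m_i$.

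\smallskip
\noindent\textit{Step 1: The family and the prior.}
Let $D_*=\kappa/\ell$. By \eqref{kappa} and $\ell^{-2s}\lesssim x\le R/2$,
\begin{equation}\label{Dstar}
\frac{s\,\delta^2D_*^{2s+1}}{(s+1)(2s+1)}=\frac{x(R-x)}{\ell},\qquad \log D_*=(2+o(1))\ell .
\end{equation}
Now set $K_j=D_*/j$ and
\[
\mathcal J=\{j:D_*^{\eta}\le j\le D_*^{1/2-\eta}\},\qquad
\mathcal I=\{(j,k):j\in\mathcal J,\ \eta K_j\le k\le(1-\eta)K_j\}.
\]
Then
\begin{equation}\label{harm}
\sum_{j\in\mathcal J}\frac1j=(1-4\eta+o(1))\,\ell,
\end{equation}
and for large $N$ every second index $k$ exceeds $\max\mathcal J$. Put
\[
d_j=x(j\ell)^{-1/2},\qquad \beta_j=d_jj^{-2s}=x\ell^{-1/2}j^{-1/p}.
\]
For $\vartheta\in\mathbb R^{\mathcal I}$, extended by zero outside $\mathcal I$, define
\[
g_j=\beta_j^{-1}\sum_k\vartheta_{jk}\psi_k,\qquad
C_\vartheta=\sum_{j\in\mathcal J}\beta_j\,(\psi_j+g_j)\otimes(\psi_j+g_j).
\]
This kernel is positive semidefinite, and $\langle C_\vartheta,\psi_j\otimes\psi_k\rangle=\vartheta_{jk}$ for $(j,k)\in\mathcal I$.

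Let $U$ be a symmetric random variable with variance one and Fisher information at most $1+\eta$, whose density is the square of a smooth compactly supported function. A smooth truncation and rescaling of the normal density provides one. The prior $\pi$ is the law of
\[
\vartheta_{jk}=\delta\big((K_j/k)^s-1\big)^{1/2}U_{jk},\qquad(j,k)\in\mathcal I,
\]
where the $U_{jk}$ are independent copies of $U$. On its support $|\vartheta_{jk}|\lesssim\delta$. Hence, by \eqref{Dstar},
\begin{equation}\label{gsmall}
\max_j\|g_j\|\lesssim\varepsilon_N:=\max_{j\in\mathcal J}\beta_j^{-1}\delta\sqrt{K_j}\lesssim x^{-1/2}D_*^{-2s\eta},
\end{equation}
which is bounded by a negative power of $N$.

\smallskip
\noindent\textit{Step 2: Localization.}
Let $f_j=d_j^{1/2}\psi_j+d_j^{-1/2}\sum_k(jk)^s\vartheta_{jk}\psi_k$, and let $\mathbf G=(\langle f_j,f_{j'}\rangle)_{j,j'\in\mathcal J}$. With $\Lambda_0=\sum_kk^{-s}\psi_k\otimes\psi_k$ we have
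\begin{equation}\label{factor}
C_\vartheta=\Lambda_0\Big(\sum_jf_j\otimes f_j\Big)\Lambda_0,
\end{equation}
and the middle operator has the same nonzero eigenvalues as $\mathbf G$.

The matrix $\E_\pi\mathbf G$ is diagonal. Since $\int_\eta^{1-\eta}(z^s-z^{2s})\,dz<s/((s+1)(2s+1))$, a Riemann sum and \eqref{Dstar} give, for large $N$,
\[
\E_\pi\mathbf G_{jj}=d_j+\frac{\delta^2D_*^{2s}}{d_j}\sum_{k:(j,k)\in\mathcal I}\Big[\Big(\frac k{K_j}\Big)^{s}-\Big(\frac k{K_j}\Big)^{2s}\Big]
\le d_j+\frac{x(R-x)}{d_j\,j\ell}=\frac{R}{\sqrt{j\ell}} .
\]
The random part of $\mathbf G_{jj'}$ is a sum of at most $(K_jK_{j'})^{1/2}$ independent terms, each of size $O(\delta^2D_*^{2s}(d_jd_{j'})^{-1/2})$. Consequently,
\[
\operatorname{Var}_\pi\mathbf G_{jj'}\lesssim\frac{(\delta^2D_*^{2s})^2(K_jK_{j'})^{1/2}}{d_jd_{j'}}\lesssim\frac1{\ell D_*},
\qquad \E_\pi\|\mathbf G-\E_\pi\mathbf G\|^2\lesssim D_*^{-2\eta}.
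\]

Let $\mathcal G$ be the set of $\vartheta\in\operatorname{supp}\pi$ with $\|\mathbf G-\E_\pi\mathbf G\|\le D_*^{-\eta/2}$. Under Assumption~\ref{as:eigf}(b) we require in addition that $\max_j\|g_j\|_\infty\le\varepsilon_N^{1/2}$. We have $\varepsilon_N\sqrt{\log D_*}=o(\varepsilon_N^{1/2})$ and $\sum_{j\in\mathcal J}K_j^{-2}\to0$. So Markov's inequality and Lemma~\ref{lem:sup} show that $\pi(\mathcal G)\to1$. Put
\[
\Theta=\{\vartheta\in\operatorname{supp}\pi:\dist(\vartheta,\mathcal G)\le\delta\}.
\]

Suppose that $\vartheta$ moves away from $\mathcal G$ by at most $\delta$. The operator with columns $f_j$, which is uniformly bounded on $\mathcal G$, then moves by at most $\delta D_*^{s}/\min_jd_j^{1/2}\lesssim D_*^{-3/8}$ in Hilbert--Schmidt norm. So $\mathbf G$ moves by $o(1)$. Under (b), each $g_j$ moves by $O(\varepsilon_N)$ in the supremum norm, by the Cauchy--Schwarz inequality. With \eqref{harm} we conclude that, uniformly on $\Theta$,
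\begin{equation}\label{onTheta}
\|\mathbf G\|^2\le(1-4\eta+o(1))R^2,\qquad\|\mathbf G\|_{\op}=o(1),
\end{equation}
and that $\max_j\|g_j\|_\infty=o(1)$ under (b).

\smallskip
\noindent\textit{Step 3: Membership in the class.}
Let $\vartheta\in\Theta$ and let $N$ be large. All indices occurring in $C_\vartheta$ are at least $D_*^\eta$, and $\tau_k^{-\alpha}k^{-s}\le1+o(1)$ for such indices. Hence Assumption~\ref{as:source} follows from \eqref{factor} and \eqref{onTheta}.

For $0<p'\le1$ and a matrix $\mathbf A\succeq0$, Jensen's inequality gives $\tr\mathbf A^{p'}\le\sum_j(\mathbf A_{jj})^{p'}$. Applied to the Gram matrix of the functions $\beta_j^{1/2}(\psi_j+g_j)$, this and \eqref{gsmall} yield
\[
\|C_\vartheta\|_{S_{p'}}^{p'}\le(1+o(1))\,(x\ell^{-1/2})^{p'}\sum_{j\in\mathcal J}j^{-p'/p}.
\]
Since $s>1/4$, we have $p<1$. For $p'=p$ the right side is $(1-4\eta+o(1))B_*^p\le B^p$. For $p<p'\le1$ it is $o(1)$, and larger $p'$ are covered by monotonicity of the Schatten norms.

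Next, $\sup_tC_\vartheta(t,t)=o(1)$. Under (a), \eqref{factor} gives $C_\vartheta(t,t)\le\|\mathbf G\|_{\op}\sum_kk^{-2s}\psi_k(t)^2=o(1)$. Under (b), summation over dyadic blocks gives
\[
C_\vartheta(t,t)\le2\sum_{j\in\mathcal J}\beta_j(\psi_j(t)^2+1)\lesssim D_*^{-\eta(1/p-1)}=o(1).
\]

Put $V'=(1-\eta)V$. Let $X$ be centered Gaussian with covariance $C_\vartheta$, and let the errors be conditionally Gaussian with variance $\sigma^2(t)=V'-C_\vartheta(t,t)$. Then
\[
\E(X(t)^2+\sigma^2(t))^2=V'^2+2C_\vartheta(t,t)^2\le V^2 .
\]
So this distribution belongs to $\mathcal P(B)$.

\smallskip
\noindent\textit{Step 4: The information bound.}
Given the design, $(Y_{il})_{l\le m_i}$ is centered Gaussian. Its covariance matrix $\Sigma_i\succeq(V'-o(1))\mathbf I$ is a polynomial in $\vartheta$ and has constant diagonal $V'$. The model is therefore regular on a neighborhood of $\Theta$. For $\iota=(j,k)\in\mathcal I$,
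\[
\partial_\iota C_\vartheta=(\psi_j+g_j)\otimes\psi_k+\psi_k\otimes(\psi_j+g_j),\qquad\|\partial_\iota C_\vartheta\|^2=2+o(1).
\]
Hence the Fisher information matrix satisfies
\begin{equation}\label{fisher}
I_{\iota\iota}(\vartheta)=\frac12\sum_i\E\big\|\Sigma_i^{-1/2}(\partial_\iota\Sigma_i)\Sigma_i^{-1/2}\big\|^2
\le\frac{N\|\partial_\iota C_\vartheta\|^2}{2(V'-o(1))^2}=\frac{1+o(1)}{(1-\eta)^2\delta^2}.
\end{equation}
The prior information in this coordinate is at most $(1+\eta)\delta^{-2}((K_j/k)^s-1)^{-1}$, which is $O(\delta^{-2})$. The matrix $\mathbf M$ of Lemma~\ref{lem:vT} thus satisfies
\begin{equation}\label{Mdiag}
\mathbf M_{\iota\iota}\le\frac{1+o(1)}{(1-\eta)^2\,\delta^2\,(1-(k/K_j)^s)} .
\end{equation}

Given an estimator $\check C$, let $\check\vartheta_{jk}$ be the average of its coefficients at $(j,k)$ and $(k,j)$. Then $\|\check C-C_\vartheta\|^2\ge2|\check\vartheta-\vartheta|^2$. By \eqref{harm}, $\sum_{j\in\mathcal J}K_j=(1-4\eta+o(1))\kappa$. Lemma~\ref{lem:vT} now gives
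\[
\mathcal R(B)\ge2\sum_{\iota\in\mathcal I}\frac1{\mathbf M_{\iota\iota}}
\ge(2-o(1))(1-\eta)^2(1-4\eta)\,\delta^2\kappa\int_\eta^{1-\eta}(1-z^s)\,dz .
\]
As $\eta\to0$ the integral tends to $s/(s+1)$, and \eqref{kappa} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
We bound $\mathcal R(B)$ from below by each term in turn. The matching upper bound is Corollary~\ref{cor:OBS}, together with the last assertion of Theorem~\ref{thm:upper}.

\smallskip
\noindent\underline{\textit{The term $(L_B/N)^\theta$ for $s>1/4$.}}
Rescale the kernel so that $\tau_j\ge j^{-b}$. This changes $R$ by a constant factor. The lower bound of Section~\ref{pf:exact}, with $\eta=1/10$, gives $\mathcal R(B)\gtrsim\mathcal E\asymp(L_B/N)^\theta$.

\smallskip
\noindent\underline{\textit{The term $(nm_A)^{-\theta}$.}}
As in \cite{GS} we use a rank-one family, for which Assumption~\ref{as:moment} must now be checked. Put $\delta=(nm_A)^{-1/2}$ and $K=\lceil(nm_A)^{1/(2s+1)}\rceil$. Let $g=\sum_{k=2}^K\vartheta_k\psi_k$, with prior $\vartheta_k=\delta U_k$ for independent copies $U_k$ of $U$. On the support of the prior, $\|\Lambda^{-\alpha}g\|\lesssim1$.

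Under (a) this implies $\|g\|_\infty\lesssim1$, and we take $\mathcal G$ to be the whole support. Under (b) we take $\mathcal G$ to be the part of the support where $\|g\|_\infty\le1$. It has probability $1-o(1)$ by Lemma~\ref{lem:sup}, since $\delta\sqrt{K\log K}\to0$. In both cases $\|g\|_\infty\lesssim1$ on the set $\Theta$ of Lemma~\ref{lem:vT}.

Let $X_i=\sqrt\beta\,\xi_i(\psi_1+g)$ with $\xi_i\sim N(0,1)$, and let the errors be i.i.d.\ $N(0,V/2)$. For a small constant $\beta>0$, these distributions lie in $\mathcal P(1)$ for all $\vartheta\in\Theta$, and all Schatten norms of $C_0$ are at most one. The coefficient of $C_0$ at $(1,k)$ is $\beta\vartheta_k$. Revealing the $\xi_i$ can only decrease the minimax risk, and it makes the Fisher information for $\vartheta_k$ equal to $2\beta nm_A/V$. Lemma~\ref{lem:vT} gives $\mathcal R(B)\gtrsim K\delta^2\asymp(nm_A)^{-\theta}$.

\smallskip
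\noindent\underline{\textit{The term $1/n$.}}
Take $g=0$ and compare the variances $\beta$ and $\beta(1-n^{-1/2})$. The two covariance functions are at distance $\beta n^{-1/2}$. Even if the curves are fully observed, the Kullback--Leibler divergence between the two samples is at most a constant $c$. Every test then has an error probability of at least $\exp(-c)/4$ \cite[Theorem~2.2]{Tsy}, and so $\mathcal R(B)\gtrsim1/n$. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}\label{pf:linear}
Let $r_n$ be the maximal risk, which we may assume finite, and let $K=\lceil(N/\log N)^{1/(2s+1)}\rceil$. For $j<k$ with $jk\le K$, consider
\[
X=\sqrt\beta\,\xi\,(\tau_j^\alpha\psi_j\pm\tau_k^\alpha\psi_k),\qquad\xi\sim N(0,1),
\]
with $N(0,V/2)$ errors. For a small constant $\beta$ both distributions lie in $\mathcal P(1)$. Their covariances differ by $2\sqrt2\beta(\tau_j\tau_k)^\alpha E_{jk}$, where $E_{jk}=(\psi_j\otimes\psi_k+\psi_k\otimes\psi_j)/\sqrt2$.

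Index the $N/2$ triples $(i,l,l')$ by $\iota$, write $t_\iota=(t_{il},t_{il'})$, and put $\mathcal TC=\sum_\iota C(t_\iota)F_\iota$. Given the design, $\check C$ has mean $\mathcal TC_0$. The products $\epsilon_{il}\epsilon_{il'}$ are uncorrelated with each other and with the remaining terms of $\check C$. Hence
\[
r_n\ge\E\|\mathcal TC_0-C_0\|^2+\frac{V^2}4\,\E\sum_\iota\|F_\iota\|^2 .
\]
Taking the difference of the two signs gives $\E\|\mathcal TE_{jk}-E_{jk}\|^2\lesssim K^{2s}r_n$. So either $r_n\gtrsim K^{-2s}$, or $\E\langle\mathcal TE_{jk},E_{jk}\rangle\ge1/2$ for all these pairs $(j,k)$. In the second case the Cauchy--Schwarz inequality gives
\[
\frac14\le\frac N2\,\E\sum_\iota\langle F_\iota,E_{jk}\rangle^2 .
\]
There are $\asymp K\log K$ pairs and the $E_{jk}$ are orthonormal, so $r_n\gtrsim K\log K/N$. Both bounds have order $(\log N/N)^\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:iid}}\label{pf:iid}
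Only the lower bound of Section~\ref{pf:exact} used a nonconstant error variance. Take i.i.d.\ $N(0,V')$ errors there instead. Assumption~\ref{as:moment} still holds for large $N$, and $\Sigma_i\succeq V'\mathbf I$. The matrix $\partial_\iota\Sigma_i$ now has diagonal entries $2(\psi_j+g_j)(t_{il})\psi_k(t_{il})$.

Let $\mathbf D_1$, $\mathbf D_2$ and $\mathbf D_3$ be the Gram matrices of the families $(\partial_\iota C_\vartheta)$, $(g_j\psi_k)$ and $(\psi_j\psi_k)$, indexed by $\mathcal I$. Since $nm_A\le N$, the computation \eqref{fisher}, carried out in an arbitrary direction, gives
\[
I(\vartheta)\preceq\frac{N}{2V'^2}\,(\mathbf D_1+8\mathbf D_2+8\mathbf D_3).
\]
The diagonal entries of $\mathbf D_2$ are at most $\max_j\|g_j\|_\infty^2=o(1)$, and $\mathbf D_3$ does not depend on $\vartheta$. After adding $\eta\delta^{-2}\mathbf I$, we obtain
\[
\mathbf M\preceq\mathbf M_0+c\,\delta^{-2}\mathbf D_3,
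\]
where $\mathbf M_0\succeq\eta\delta^{-2}\mathbf I$ and the diagonal of $\mathbf M_0$ satisfies \eqref{Mdiag} with an extra factor $1+\eta$.

By (b), $\tr\mathbf D_3\lesssim\sum_jK_j\asymp|\mathcal I|\asymp\kappa$. Hence $\tr\mathbf M^{-1}\ge|\mathcal I|^2/\tr\mathbf M\gtrsim\delta^2\kappa\asymp\mathcal E$. This proves the first claim.

Under the dimension condition, $\mathbf D_3$ has rank $O(D_*)$. So does $\mathbf M_0^{-1}-(\mathbf M_0+c\delta^{-2}\mathbf D_3)^{-1}$, whose operator norm is at most $\delta^2/\eta$. Therefore
\[
\tr\mathbf M^{-1}\ge\sum_\iota\frac1{(\mathbf M_0)_{\iota\iota}}-O(\delta^2D_*).
\]
Since $\delta^2D_*=\delta^2\kappa/\ell=o(\mathcal E)$, the proof concludes as in Step~4. \qed

\appendix
\section{Supplementary Results: Upper Bounds}\label{app:upper}
Assumptions~\ref{as:decay}--\ref{as:moment} are in force throughout this appendix. Let $\mathbb S_D$ be the Euclidean space of symmetric kernels $F$ with $F=\Pi_DF\Pi_D$.

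\begin{lemma}\label{lem:var}
For $\nu=1,2$ we can write $\tilde C_\nu-\Pi_DC_0\Pi_D=\Xi+\Delta$, where $\Xi,\Delta\in\mathbb S_D$, $\E\,\Xi=0$ and
\[
\E\|\Delta\|^2\le\frac{4V^2}{W_\nu^2}(a_0+a_1D).
\]
Moreover, every linear map $\mathcal L:\mathbb S_D\to\mathbb S_D$ satisfies
\[
\E\|\mathcal L\Xi\|^2\le\frac{V^2}{W_\nu^2}\Big(2a_2\|\mathcal L\|_{\HS}^2+4\|\mathcal L\|_{\op}^2(a_0+a_1D)\Big).
\]
\end{lemma}

\begin{proof}
Put $\chi(t)=X(t)^2+\sigma^2(t)$. Assumption~\ref{as:moment} gives $\E\chi(t)\le V$ and $\E\chi(t)\chi(t')\le V^2$. Hence $\E[\chi(t)\|X\|^2]\le V^2$ and $\E\|X\|^4\le V^2$. Also $\int_T\|\Psi_t\|^2dt=D$. Since $\E\hat S_i=\Pi_D(C_0+\mu_0\otimes\mu_0)\Pi_D$, we may take
\[
\Xi=W_\nu^{-1}\sum_{i\in I_\nu}w_i(\hat S_i-\E\hat S_i),\qquad
\Delta=\Pi_D\mu_0\otimes\Pi_D\mu_0-\tilde\mu_\nu\otimes\tilde\mu_\nu .
\]

Given $X_i$, the pairs $(t_{il},Y_{il})$ are i.i.d., so $\E\|\hat\mu_i\|^2\le V(D/m_i+1)$. Also $\E\hat\mu_i=\Pi_D\mu_0$ lies in the ball of radius $\sqrt V$. Therefore $\E\|\tilde\mu_\nu-\Pi_D\mu_0\|^2\le VW_\nu^{-2}(a_0+a_1D)$. The bound on $\Delta$ follows from $\|\Delta\|\le2\sqrt V\|\tilde\mu_\nu-\Pi_D\mu_0\|$.

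For $F\in\mathbb S_D$, expand $\langle\hat S_i,F\rangle^2$ as a sum over two ordered pairs of measurements. There are $2m_i(m_i-1)$ terms in which the pairs share both indices and $4m_i(m_i-1)(m_i-2)$ in which they share exactly one. In all other terms they are disjoint. Conditioning on $X_i$, we obtain
\[
\E\langle\hat S_i,F\rangle^2\le\frac{2V^2\|F\|^2}{m_i(m_i-1)}
+\frac4{m_i}\int_T\E\big[\chi(t)\langle F,\Psi_t\otimes X\rangle^2\big]dt+\E\langle F,X\otimes X\rangle^2 .
\]
Apply this to $F=\mathcal L^*F_\iota$, where $(F_\iota)$ is an orthonormal basis of $\mathbb S_D$, and sum over $\iota$. For any kernel $G$ we have $\sum_\iota\langle\mathcal L^*F_\iota,G\rangle^2\le\|\mathcal L\|_{\op}^2\|G\|^2$. Hence
\[
\E\|\mathcal L\hat S_i\|^2\le\frac{2V^2\|\mathcal L\|_{\HS}^2}{m_i(m_i-1)}+V^2\|\mathcal L\|_{\op}^2\Big(\frac{4D}{m_i}+1\Big).
\]
Independence of the subjects completes the proof.
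\end{proof}

The next lemma is where positive semidefiniteness enters. It shows that $C_0u$ is small in the source norm for directions $u$ of small variance, and it does so jointly over all directions.

\begin{lemma}\label{lem:pos}
Every symmetric operator $\Omega=\Pi_J\Omega\Pi_J$ satisfies
\[
\|\Lambda^{-\alpha}QC_0\Omega\|^2+\|\Lambda^{-\alpha}A\Omega\|^2\le R\,\|\Omega A\Omega\| .
\]
\end{lemma}

\begin{proof}
Put $Z=H^{1/2}\Lambda^\alpha\Omega$, so that $Z^*Z=\Omega A\Omega$. The left side equals $\|QH^{1/2}Z\|^2+\|\Pi_JH^{1/2}Z\|^2$. This is at most
\[
\|H^{1/2}Z\|^2=\langle H,ZZ^*\rangle\le R\|ZZ^*\|=R\|Z^*Z\| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:basic}
Let $W_2\ge1/3$. Let the pilot $\hat A=\sum_r\hat\gamma_ru_r\otimes u_r\succeq0$ and the parameters $\lambda_r\in(0,\tau_J]$ in \eqref{estimator} be any functions of the first group. Put
\[
e=\|\hat A-A\|,\qquad q_r=\lambda_r^{2\alpha}\hat\gamma_r,\qquad d_r=\hat\gamma_r\|\Lambda^{-\alpha}u_r\|^2 .
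\]
For each $\eta\in(0,1]$ there is a constant $c_\eta$ such that
\[
\E_2\|\hat C-C_0\|^2\le2(1+\eta)\Big[\omega^2\big\{(1+\eta)R|q|-\langle q,d\rangle\big\}
+\frac{V^2a_2}{W_2^2}\sum_r\mathcal N(\lambda_r)\Big]+c_\eta(e^2+\rho_n).
\]
\end{lemma}

\begin{proof}
Given the first group, $\hat C=\mathcal L\tilde C_2$ for a linear map $\mathcal L$ on $\mathbb S_D$. This map is the identity on kernels of the form $\Pi_JF\Pi_J$ and vanishes on kernels of the form $QFQ$. For $r\le J<k\le D$, it multiplies $u_r\otimes\psi_k+\psi_k\otimes u_r$ by $\phi_{\lambda_r}(\tau_k)$. Thus
\[
\|\mathcal L\|_{\op}\lesssim1,\qquad \|\mathcal L\|_{\HS}^2\le J^2+\sum_r\mathcal N(\lambda_r).
\]
By Lemma~\ref{lem:var} and \eqref{rho},
\[
\E_2\|\hat C-C_0\|^2\le(1+\eta)\Big[\|\mathcal L(\Pi_DC_0\Pi_D)-C_0\|^2+\frac{2V^2a_2}{W_2^2}\sum_r\mathcal N(\lambda_r)\Big]+c_\eta\rho_n .
\]

The coefficients of $C_0$ with $\max\{j,k\}>D$ or $\min\{j,k\}>J$ contribute at most $R^2\max\{(\tau_1\tau_D)^{2\alpha},\tau_J^{4\alpha}\}\lesssim\rho_n$ to the squared bias. Put $\Omega=\sum_r\lambda_r^\alpha u_r\otimes u_r$. By \eqref{filter}, the rest of the squared bias is
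\[
2\sum_r\big\|(I-\phi_{\lambda_r}(\Lambda))QC_0u_r\big\|^2\le2\omega^2\|\Lambda^{-\alpha}QC_0\Omega\|^2 .
\]

We have $\|\Omega\hat A\Omega\|=|q|$ and $\|\Lambda^{-\alpha}\hat A\Omega\|^2=\langle q,d\rangle$. Also $\|\Omega\|_{\op}\le\tau_J^\alpha$ and $\|\Lambda^{-\alpha}\Pi_J\|_{\op}=\tau_J^{-\alpha}$. It follows that
\[
\|\Omega A\Omega\|\le|q|+\tau_J^{2\alpha}e,\qquad
\langle q,d\rangle\le(1+\eta)\|\Lambda^{-\alpha}A\Omega\|^2+(1+\eta^{-1})e^2 .
\]
Lemma~\ref{lem:pos} therefore gives
\[
\|\Lambda^{-\alpha}QC_0\Omega\|^2+\langle q,d\rangle\le(1+\eta)R\big(|q|+\tau_J^{2\alpha}e\big)+(1+\eta^{-1})e^2 .
\]
Since $\tau_J^{2\alpha}e\lesssim e^2+\rho_n$, the result follows.
\end{proof}

\section{Technical Results}\label{app:tech}

\begin{lemma}[\cite{Bh,HJ}]\label{lem:matrix}
(i) (Hoffman--Wielandt.) If symmetric matrices $F,F'$ of the same size have decreasingly ordered eigenvalue vectors $\gamma,\gamma'$, then $|\gamma-\gamma'|\le\|F-F'\|$.

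(ii) (H\"older.) If $p_0,p_1,p_2>0$ and $1/p_0=1/p_1+1/p_2$, then $\|FF'\|_{S_{p_0}}\le\|F\|_{S_{p_1}}\|F'\|_{S_{p_2}}$ for all square matrices $F,F'$ of the same size.
\end{lemma}

\begin{lemma}\label{lem:vT}
Let $\pi$ be a probability measure on $\mathbb R^{\mathcal I}$ with density $\varphi^2$, where $\varphi$ is Lipschitz and compactly supported, and let $\mathcal F_\iota=4\int(\partial_\iota\varphi)^2$. Let $\mathcal G\subset\operatorname{supp}\pi$ be closed with $\pi(\mathcal G)>0$. For $\delta>0$ put $\Theta=\{\vartheta\in\operatorname{supp}\pi:\dist(\vartheta,\mathcal G)\le\delta\}$. Consider a dominated model that is differentiable in quadratic mean, with bounded Fisher information $I(\vartheta)$, on a neighborhood of $\Theta$.

Then there are a probability measure $\tilde\pi$ on $\Theta$ and a positive definite matrix $\tilde{\mathbf F}$ with
\[
\tilde{\mathbf F}_{\iota\iota}\le\frac1{\pi(\mathcal G)}\Big(\sqrt{\mathcal F_\iota}+\frac2\delta\sqrt{1-\pi(\mathcal G)}\Big)^2
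\]
such that, with $\mathbf M=\tilde{\mathbf F}+\int I\,d\tilde\pi$, every estimator $\check\vartheta$ satisfies
\[
\sup_{\vartheta\in\Theta}\E_\vartheta|\check\vartheta-\vartheta|^2\ge\tr\mathbf M^{-1}\ge\sum_\iota\frac1{\mathbf M_{\iota\iota}} .
\]
\end{lemma}

\begin{proof}
Let $\chi=(1-\dist(\cdot,\mathcal G)/\delta)_+$ and $Z=\int(\chi\varphi)^2\ge\pi(\mathcal G)$. Let $\tilde\pi$ have density $(\chi\varphi)^2/Z$, and let $\tilde{\mathbf F}=4Z^{-1}\int\nabla(\chi\varphi)\nabla(\chi\varphi)^\top$ be its Fisher information matrix. We have $|\nabla\chi|\le1/\delta$, and $\nabla\chi=0$ almost everywhere on $\mathcal G$. The triangle inequality in $L^2$ then gives the bound on $\tilde{\mathbf F}_{\iota\iota}$.

The density of $\tilde\pi$ is Lipschitz, has finite Fisher information and is supported in the compact set $\Theta$. For such a prior and model, the matrix van Trees inequality \cite[Theorem~12]{GaSt} states that
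\[
\int\E_\vartheta\big[(\check\vartheta-\vartheta)(\check\vartheta-\vartheta)^\top\big]\,d\tilde\pi(\vartheta)\succeq\mathbf M^{-1}
\]
whenever the Bayes risk is finite. Take traces and use $(\mathbf M^{-1})_{\iota\iota}\ge1/\mathbf M_{\iota\iota}$.
\end{proof}

\begin{lemma}\label{lem:sup}
Suppose that Assumptions~\ref{as:decay} and~\ref{as:eigf}(b) hold. Let $K\ge2$ and $g=\sum_{k\le K}\xi_k\psi_k$, where the $\xi_k$ are independent and centered with $|\xi_k|\le a$. There is a constant $c$, independent of $K$ and $a$, such that
\[
\mathbb P\big(\|g\|_\infty>c\,a\sqrt{K\log K}\big)\le K^{-2}.
\]
\end{lemma}

\begin{proof}
Let $h>0$ be a H\"older exponent of the kernel. By the Cauchy--Schwarz inequality and Mercer's theorem,
\[
|g(t)-g(t')|^2\le\Big(\sum_{k\le K}\frac{\xi_k^2}{\tau_k}\Big)\big(\mathsf k(t,t)+\mathsf k(t',t')-2\mathsf k(t,t')\big)\lesssim a^2K^{1+b}|t-t'|^h .
\]
So, up to an error $O(a\sqrt K)$, it suffices to bound $g$ on a $K^{-b/h}$-net of $T$. Such a net can be chosen with cardinality polynomial in $K$. At each point, Hoeffding's inequality and the bound $\sum_{k\le K}\psi_k(t)^2\lesssim K$ give $\mathbb P(|g(t)|>z)\le2\exp(-c'z^2/(a^2K))$. A union bound completes the proof.
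\end{proof}

\end{document}
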